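# A Short Proof, and a Correction, of the Convergence Theorem for Primal-Dual Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the main theorem of Chamon, Karimi, and Korba on primal-dual Langevin Monte Carlo (PD-LMC), a method for sampling under expectation constraints. The theorem asserts the same rates whether the multipliers are updated with exact expectations or with a single sample. It cannot be proved as stated, because the single-sample assertion is false: for a planar Gaussian with one linear constraint, the Kullback–Leibler error tends to $\frac12\log\frac{25}{23}$. We give a short proof of a corrected theorem that treats both updates at once. It yields the published bounds for exact expectations, provided the step sizes are read as equalities and the gradient bound accounts for the number of constraints. Both provisos are necessary. For a single sample, it yields the same bounds with one additional term, which parallel chains remove. The proof expands one square and applies Talagrand's Gaussian inequality once. It uses no gradient flow theory.

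## 1 Introduction

Langevin Monte Carlo (LMC) samples from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ using only $\nabla f$. When the samples must also meet requirements on average, such as fairness or moment conditions, the relevant target is the solution $\mu^\star$ of

$$
P^\star=\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g]\le0,\quad \mathbb E_\mu[h]=0. \tag{PI}
$$

Here $g:\mathbb R^d\to\mathbb R^I$ and $h:\mathbb R^d\to\mathbb R^J$, and $\mu$ ranges over laws with finite second moment under which $g,h$ are integrable. Chamon, Karimi, and Korba [1] address (PI) with PD-LMC, which runs LMC on a tilted potential while adjusting the tilt by gradient ascent. Their main result [1, Thm. 3.3] bounds the averaged error for convex potentials.

Their proof follows random conditional laws through half-iterations. It relies on Wasserstein gradients, on infinite-dimensional duality theorems, and on an inequality for the heat flow [2, Lemma 5] that comes from the theory of gradient flows [3]. We keep their idea of telescoping a primal-dual distance and dispense with these tools. Working with ordinary laws also exposes a covariance term that the conditional argument loses. That term cannot be dropped (Table 1). Appendix A reviews related work.

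The contributions of this work are:

- a short proof of the corrected theorem for both dual updates (Section 3.1), including a direct proof of the heat flow inequality;
- the published constant-step bound for a variant that computes no expectations (Section 3.2);
- counterexamples to the single-sample bounds and to the literal reading of the exact-gradient bounds (Section 4).

**Table 1.** Status of the assertions in [1, Thm. 3.3], read as in Section 3.1.

| Dual update | Convergence bounds | Steps keeping the iterates bounded |
|---|---|---|
| Exact expectation | Proved | Proved |
| Single sample | False; proved with an additional term | Proved |

## 2 Problem formulation

### 2.1 Background on entropy and transport

Write $\mathcal H(\mu)=\int\log\mu\,d\mu$ for the negative entropy. For random vectors, $\mathcal H(x)$ is the negative entropy of the law $\mathcal L(x)$, and $\mathcal H(x\mid y)=\mathbb E\,\mathcal H(\mathcal L(x\mid y))$. A finite second moment implies $\mathcal H>-\infty$, and a bounded density implies $\mathcal H<\infty$. The Wasserstein distance is defined by $W_2^2(\mu,\rho)=\min\mathbb E\|x-y\|^2$ over couplings of $x\sim\mu$ and $y\sim\rho$.

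We use three textbook facts.

- **(F1)** Conditioning does not decrease $\mathcal H$. Also, $\mathcal H(z)+\mathcal H(y\mid z)=\mathcal H(y)+\mathcal H(z\mid y)$ when $\mathcal H(z)$ and the right-hand terms are finite [4, Ch. 8].
- **(F2)** $W_2^2$ is jointly convex under mixtures [5, Thm. 4.8].
- **(F3)** Talagrand's inequality [6]: if $\gamma=\mathcal N(a,t\mathrm I_d)$, then $W_2^2(\rho,\gamma)\le2t\,\mathrm{KL}(\rho\|\gamma)$ for every $\rho$.

Fact (F3) concerns a single fixed Gaussian. Its original proof is an integration by parts on the line followed by induction on $d$.

### 2.2 Lagrange multipliers

Collect the constraints as $c=(g,h)$ and the multipliers as $\theta=(\lambda,\nu)\in\Theta=\mathbb R_+^I\times\mathbb R^J$. Set $U(x,\theta)=f(x)+\theta^\top c(x)$. Gradients are taken in $x$, and those of $f$ and $c_i$ may be measurable choices of subgradients. As in [1], $\mu^\star$ denotes a solution of (PI).

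**Assumption 2.1.** Some $\mu^\dagger\in\mathcal P_2(\mathbb R^d)$ has $\mathrm{KL}(\mu^\dagger\|\pi)<\infty$, $\mathbb E_{\mu^\dagger}[g_i]<0$ for all $i$, and $\mathbb E_{\mu^\dagger}[h]=0$.

**Assumption 2.2.** For some $m\ge0$, all $\theta\in\Theta$, and all $x,y$,

$$
U(y,\theta)\ge U(x,\theta)+\langle\nabla U(x,\theta),y-x\rangle+\tfrac m2\|y-x\|^2 .
$$

These are Assumptions 2.1 and 3.1 of [1]. The latter is stated there for measures. Applying it to point masses gives our form, and integrating our form gives theirs. It implies that $f$ and the $g_i$ are convex and that $h$ is affine.

**Proposition 2.3.** Under Assumptions 2.1 and 2.2, there is $\theta^\star\in\Theta$ such that, with $U^\star=U(\cdot,\theta^\star)$,

$$
\mu^\star\propto e^{-U^\star}\qquad\text{and}\qquad(\theta-\theta^\star)^\top\mathbb E_{\mu^\star}[c]\le0\quad\text{for all }\theta\in\Theta. \tag{1}
$$

*Proof.* We use the classical perturbation argument. The set $h(\mathbb R^d)$ is a linear subspace, since $h$ is affine and vanishes at the mean of $\mu^\dagger$. On $\mathbb R^I\times h(\mathbb R^d)$, define the nonnegative convex function

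$$
p(u,v)=\inf\{\mathrm{KL}(\mu\|\pi):\mathbb E_\mu[g]\le u,\ \mathbb E_\mu[h]=v\}.
$$

Given $(u,v)$, let $\rho$ be uniform on a ball whose center $h$ maps to $v$. The mixture $(1-\epsilon)\mu^\dagger+\epsilon\rho$ shows that $p(\epsilon u,\epsilon v)<\infty$ for small $\epsilon>0$. Hence $p$ is finite near $0$ and has a subgradient $-\theta^\star$ there. Since $p$ is nonincreasing in $u$, we have $\theta^\star\in\Theta$.

It follows that $\mathrm{KL}(\mu\|\pi)+\theta^{\star\top}\mathbb E_\mu[c]\ge P^\star$ for every $\mu\in\mathcal P_2(\mathbb R^d)$ that integrates $c$. Taking $\mu\propto e^{-U^\star}$ on larger and larger balls gives $Z^\star:=\int e^{-\theta^{\star\top}c}\,d\pi\le e^{-P^\star}$. Therefore

$$
0\le\mathrm{KL}\big(\mu^\star\,\|\,e^{-\theta^{\star\top}c}\pi/Z^\star\big)=(P^\star+\log Z^\star)+\theta^{\star\top}\mathbb E_{\mu^\star}[c].
$$

Both terms on the right are nonpositive, so both vanish. Together with the feasibility of $\mu^\star$, this gives (1). ∎

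## 3 Primal-dual Langevin Monte Carlo

Let $\Pi$ be the Euclidean projection onto $\Theta$ and let the $\beta_k$ be independent standard Gaussians. Starting from $x_0\sim\mu_0\in\mathcal P_2(\mathbb R^d)$ and $\theta_0=0$, PD-LMC iterates

$$
x_{k+1}=x_k-\eta_k\nabla U(x_k,\theta_k)+\sqrt{2\eta_k}\,\beta_k,\qquad \theta_{k+1}=\Pi(\theta_k+\eta_k\hat c_k). \tag{2}
$$

Write $\mu_k=\mathcal L(x_k)$. The *single-sample* update takes $\hat c_k=c(x_k)$. The *exact* update takes $\hat c_k=\mathbb E_{\mu_k}[c]$, which makes $\theta_k$ deterministic. The remaining hypothesis is Assumption 3.2 of [1].

**Assumption 3.1.** There is $G>0$ such that, for all $k$ and $i$, each of $\nabla f$, $\nabla c_i$, $g$, and $h$ has $L^2(\mu_k)$ norm at most $G$.

Define the error $\Delta_k=\mathrm{KL}(\mu_k\|\mu^\star)+\frac m2W_2^2(\mu_k,\mu^\star)$, the weights $\bar\eta_k=\eta_k/\sum_{j=1}^K\eta_j$, and the bounds

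$$
B_K=3\eta G^2+\frac{R_0^2}{\eta K}+\frac{\eta G^2}K\sum_{k=1}^K\mathbb E\|\theta_k\|^2,\qquad
B_K'=\frac{R_0G(1+\log K)}{\sqrt K}\Big(3+\max_{k\le K}\mathbb E\|\theta_k\|^2\Big).
$$

Under the three assumptions, [1, Thm. 3.3] asserts that for either update there is $R_0$ such that:

- **(C1)** $\frac1K\sum_{k=1}^K\Delta_k\le B_K$ when $\eta_k\le\eta$;
- **(C2)** $\sum_{k=1}^K\bar\eta_k\Delta_k\le B_K'$ when $\eta_k\le R_0/(G\sqrt k)$;
- **(C3)** some positive step sizes give $W_2^2(\mu_k,\mu^\star)\le R_0^2$ and $\mathbb E\|\theta_k\|^2<\infty$ for all $k$.

### 3.1 PD-LMC with (strongly) convex potentials

Two points need to be fixed even for the exact update, as Section 4 shows. First, the step sizes in (C1) and (C2) cannot be arbitrarily small, so we read those conditions as equalities. Second, $G$ must control the constraint gradients jointly:

$$
\mathbb E\Big\|\sum_i\theta_{k,i}\nabla c_i(x_k)\Big\|^2\le G^2\,\mathbb E\|\theta_k\|^2. \tag{3}
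$$

The proof in [1] uses a bound of this kind implicitly. For the exact update, (3) does not restrict the problem. By Cauchy–Schwarz, it follows from Assumption 3.1 after enlarging $G^2$ by a factor $I+J$. For the single-sample update, it holds for instance when $c$ is $G$-Lipschitz.

The term missing from (C1) and (C2) is

$$
b_k=\sigma\,\big(\mathbb E\|\theta_k-\mathbb E\theta_k\|^2\big)^{1/2},\qquad\text{where }\ \sigma^2=\mathbb E_{\mu^\star}\|c-\mathbb E_{\mu^\star}[c]\|^2,
$$

with the convention $\infty\cdot0=0$.

**Theorem 3.2.** Consider (2) with either update, under Assumptions 2.1, 2.2, and 3.1, with $G$ satisfying (3). There is $R_0$ such that

1. if $\eta_k=\eta$ for all $k\ge0$, then $\frac1K\sum_{k=1}^K(\Delta_k-b_k)\le B_K$;
2. if $\eta_k=R_0/(G\sqrt k)$ for all $k\ge1$, then $\sum_{k=1}^K\bar\eta_k(\Delta_k-b_k)\le B_K'$;
3. (C3) holds.

For the exact update $b_k=0$, so the first two statements are the bounds (C1) and (C2).

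The proof is in Appendix B. For the first and third statements one can take

$$
R_0^2=W_2^2(\mu_0,\mu^\star)+\|\theta^\star\|^2+3\eta_0^2G^2 \tag{4}
$$

or any larger value. The second holds for every $R_0$ above an explicit threshold that, as in [1], depends on $\eta_0$ but not on the later steps.

The origin of $b_k$ is easy to describe. The proof compares $x_k$ with an optimally coupled $y_k\sim\mu^\star$ and meets the quantity $\mathbb E[(\theta_k-\theta^\star)^\top c(y_k)]$. If $\theta_k$ is deterministic, this is nonpositive by (1). If $\theta_k$ is computed from the chain itself, it is correlated with $x_k$, hence with $y_k$, and a covariance remains.

### 3.2 PD-LMC with parallel chains

Averaging shrinks this covariance. Run $N$ chains $x_k^1,\dots,x_k^N$ as in (2), with independent initial points and noises. Let them share one multiplier, updated with $\hat c_k=\frac1N\sum_nc(x_k^n)$. Now $\mu_k$ denotes the common law of the chains.

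**Corollary 3.3.** Suppose Assumptions 2.1, 2.2, and 3.1 hold and $c$ is $G$-Lipschitz. If $\eta_k=\eta$ and $N\ge4\sigma^2/(\eta^2G^4)$, then $\frac1K\sum_{k=1}^K\Delta_k\le B_K$, with $R_0$ as in (4).

The published constant-step bound is therefore attainable without computing expectations, at the price of $N$ gradient evaluations per iteration.

## 4 Counterexamples

We now show that the term $b_k$, the reading of the step sizes, and condition (3) cannot be omitted. The longer verifications are in Appendix C.

**1. A single sample is biased.** Take $d=2$, $I=0$, $J=1$, $x_0=0$, and

$$
f(x)=\tfrac12x^\top Qx,\qquad Q=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad h(x)=x^{(1)}, \tag{5}
$$

where $x^{(1)}$ is the first coordinate. Since $\pi$ is feasible, $\mu^\star=\pi$ and Assumption 2.1 holds. Assumption 2.2 holds with $m>0$.

**Theorem 4.1.** Apply the single-sample update to (5).

1. There is $G$ such that, for every sufficiently small constant step $\eta$, Assumption 3.1 and (3) hold, $\sup_k\mathbb E[\nu_k^2]\le G^2$, and $\liminf_k\mathrm{KL}(\mu_k\|\mu^\star)\ge0.04$.
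2. If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then Assumption 3.1 and (3) hold for some $G$, $\sup_k\mathbb E[\nu_k^2]<\infty$, and $\mathrm{KL}(\mu_k\|\mu^\star)\to\frac12\log\frac{25}{23}$.

In the first case $\limsup_KB_K\le\eta G^2(3+G^2)$, which is below $0.04$ for small $\eta$. In the second case $B_K'\to0$. Thus (C1) and (C2) fail for every $R_0$, even with their step-size conditions read as equalities. Concretely, with vanishing steps the variance of $x_k^{(1)}$ tends to $4/5$, whereas under $\mu^\star$ it is $1$.

The gap in [1] is in Lemma C.1 and its setup. The measure $\tilde\mu_k$ is defined there as the law of $x_k$ given the multipliers up to time $k-1$. It is then also used as the law given the multipliers up to time $k$. These laws differ: in (5), the increment $\nu_k-\nu_{k-1}$ reveals $x_{k-1}^{(1)}$ exactly.

**2. Steps cannot be arbitrarily small.** Take $d=1$, $f(x)=x^2/2$, no constraints, $x_0=1$, and $\eta_k=\eta2^{-k}$ with $\eta\le0.01$. Then $\mathbb E[x_k]\ge1-2\eta\ge\frac12$ and $\mathbb E[x_k^2]\le1+4\eta$. So we may take $m=1$ and $G^2=2$, and $\Delta_k\ge\frac18$ for all $k$. Yet $B_K\to6\eta<\frac18$ and $B_K'\to0$. These steps meet the condition in (C1), and they meet the one in (C2) once $\eta\le R_0/G$.

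**3. The number of constraints matters.** Without (3), repeating a constraint makes its gradient invisible to $G$.

**Proposition 4.2.** There is an instance with the exact update and a constant step that satisfies Assumptions 2.1, 2.2, and 3.1 with a value of $G$ for which (C1) fails, whatever $R_0$ is.

## 5 Conclusion

We gave one elementary argument for PD-LMC with convex potentials. It proves the published bounds for exact dual gradients and the constant-step bound for sufficiently many parallel chains. For a single chain those bounds are false, and the argument bounds the resulting bias. We do not claim that $b_k$ or the number of chains in Corollary 3.3 is sharp. The log-Sobolev result of [1] concerns a different algorithm, which restarts its chain after each dual update, and is not addressed here.

## A Related work

Langevin dynamics with exact dual updates was studied in continuous time in [7]. The discrete-time analysis of [1] combines the saddle-point argument of [8] with the treatment of LMC in [2]. Our proof shares this outline. In particular, the primal-dual distance comes from [1, 8], and integrating a pointwise convexity inequality against an optimal coupling comes from [2]. We know of no other proof of [1, Thm. 3.3] and of no earlier counterexample to it.

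Lemma B.1 below is not a new inequality. For $t=\tau$ it is [2, Lemma 5], the integrated evolution variational inequality of the heat flow [3], and the case $t<\tau$ follows from that one. Other derivations differentiate along an interpolation, using Eulerian calculus [9], semigroups [10], or entropic transport [11]. Our exchange of conditionings is a static counterpart of the time reversal that underlies entropic interpolation [11, 12]. We have not seen the derivation from (F1)–(F3) elsewhere.

The closest precedent for Theorem 4.1 is [13, Thm. 3.5]. It shows, also by an explicit Gaussian computation, that a related primal-dual Langevin diffusion for composite potentials has the wrong stationary marginal. Bias caused by sampled constraints in Euclidean primal-dual dynamics is studied in [14]. Ensembles that share a multiplier appear in [7, 15], and a $\sqrt N$ rescaling like the one behind Corollary 3.3 is used for interacting particles in [16].

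## B Proofs from Section 3

### Proof of Theorem 3.2

The Gaussian noise is handled by the following lemma, which we prove afterwards.

**Lemma B.1.** Let $u,y$ be square-integrable random vectors in $\mathbb R^d$ with $\mathcal H(y)$ finite. Let $x=u+\sqrt{2\tau}\beta$, where $\beta$ is a standard Gaussian independent of $(u,y)$. Then, for $0<t\le\tau$,

$$
W_2^2\big(\mathcal L(x),\mathcal L(y)\big)+2t\,\big[d+\mathcal H(x)-\mathcal H(y)\big]\le\mathbb E\|x-y\|^2 .
$$

**Notation.** Put $r_k^2=\mathbb E\|\theta_k\|^2$. By Assumption 3.1 and (3),

$$
M_k:=\mathbb E\|\nabla U(x_k,\theta_k)\|^2+\mathbb E\|\hat c_k\|^2\le G^2\big[(1+r_k)^2+2\big]\le2G^2(2+r_k^2). \tag{6}
$$

By induction, $x_k$ and $\theta_k$ are square integrable. The variable $U^\star(x_k)$ is integrable, since $c(x_k)$ is and $\langle\nabla f(0),x\rangle\le f(x)-f(0)\le\langle\nabla f(x),x\rangle$. The entropy $\mathcal H(\mu^\star)$ is finite because $U^\star$ has an affine minorant. For $k\ge1$, $\mathcal H(\mu_k)$ is finite because $\mu_k$ has a bounded density.

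Given $x_k$, draw $y_k\sim\mu^\star$ from an optimal coupling, using fresh randomness. Then $\beta_k$ is independent of $(x_k,\theta_k,y_k)$. Define

$$
\begin{aligned}
A_k&=W_2^2(\mu_k,\mu^\star)+\mathbb E\|\theta_k-\theta^\star\|^2,\\
D_k&=\mathbb E\|x_{k+1}-y_k\|^2+\mathbb E\|\theta_{k+1}-\theta^\star\|^2,\\
V_k&=A_k+2\eta_k\big[d+\mathcal H(\mu_k)-\mathcal H(\mu^\star)\big]\qquad(k\ge1).
\end{aligned}
$$

Lemma B.1, with $\tau=\eta_k$ and $t=\eta_{k+1}$, says that

$$
V_{k+1}\le D_k\qquad\text{whenever }\eta_{k+1}\le\eta_k. \tag{7}
$$

**One iteration.** Let $k\ge1$. For both updates, $\mathbb E[(\theta_k-\theta^\star)^\top\hat c_k]=\mathbb E[(\theta_k-\theta^\star)^\top c(x_k)]$. Since $\Pi$ is nonexpansive and fixes $\theta^\star$, expanding the square gives

$$
D_k\le A_k+2d\eta_k+\eta_k^2M_k+2\eta_k\,\mathbb E\big[\langle\nabla U(x_k,\theta_k),y_k-x_k\rangle+(\theta_k-\theta^\star)^\top c(x_k)\big].
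$$

By Assumption 2.2, the expression in brackets is at most

$$
U^\star(y_k)-U^\star(x_k)-\tfrac m2\|x_k-y_k\|^2+(\theta_k-\theta^\star)^\top c(y_k).
$$

The first part of (1) gives

$$
\mathbb E[U^\star(y_k)-U^\star(x_k)]=\mathcal H(\mu_k)-\mathcal H(\mu^\star)-\mathrm{KL}(\mu_k\|\mu^\star).
$$

The second part, applied to $\mathbb E\theta_k\in\Theta$, and Cauchy–Schwarz give

$$
\mathbb E[(\theta_k-\theta^\star)^\top c(y_k)]\le\mathbb E\big[(\theta_k-\mathbb E\theta_k)^\top(c(y_k)-\mathbb E_{\mu^\star}[c])\big]\le b_k.
$$

Here we may assume $b_k<\infty$, since otherwise the claimed bounds are vacuous. Altogether,

$$
D_k\le V_k-2\eta_k(\Delta_k-b_k)+\eta_k^2M_k. \tag{8}
$$

If $\eta_1\ge\eta_2\ge\cdots$, then (7) and (8) telescope. The noise alone gives $D_K\ge2d\eta_K$, so

$$
2\sum_{k=1}^K\eta_k(\Delta_k-b_k)\le V_1-2d\eta_K+\sum_{k=1}^K\eta_k^2M_k. \tag{9}
$$

**Constant steps.** By (7) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

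$$
V_1-2d\eta\le D_0-2d\eta\le2(A_0+\eta^2M_0).
$$

Hence (9) becomes

$$
\frac1K\sum_{k=1}^K(\Delta_k-b_k)\le\frac{A_0+\eta^2M_0}{\eta K}+\frac\eta{2K}\sum_{k=1}^KM_k. \tag{10}
$$

By (6), $M_0\le3G^2$ and the right side is at most $B_K$ for $R_0$ as in (4) or larger.

**Decreasing steps.** Fix $\eta_0>0$ and take any $R_0\ge\sqrt{A_1}+|d+\mathcal H(\mu_1)-\mathcal H(\mu^\star)|/G$ that is also at least the value in (4). Since $\eta_1=R_0/G$, this ensures $V_1\le2R_0^2$. By (6), (9), and $\sum_{k\le K}1/k\le1+\log K$,

$$
\sum_{k=1}^K\eta_k(\Delta_k-b_k)\le R_0^2(1+\log K)\Big(3+\max_{k\le K}r_k^2\Big).
$$

Dividing by $\sum_{k=1}^K\eta_k\ge R_0\sqrt K/G$ gives $B_K'$.

**Bounded iterates.** Fix any $R_0>W_2(\mu_0,\mu^\star)$ and take $\eta_k=\epsilon4^{-k}$. Then $r_k\le\sqrt2G\sum_j\eta_j\le2G\epsilon$, and

$$
W_2(\mu_k,\mu_0)\le\sum_{j\ge0}\big[\eta_jG(1+r_j)+\sqrt{2d\eta_j}\big].
$$

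The right side tends to $0$ with $\epsilon$, so (C3) holds for small $\epsilon$. ∎

### Proof of Lemma B.1

We stop just before the last portion of the noise and condition on the current position. By splitting the Gaussian, we may write

$$
w=u+\sqrt{2(\tau-t)}\,\xi_0,\qquad z=w+\sqrt t\,\xi_1,\qquad x=z+\sqrt t\,\xi_2,
$$

where the $\xi_i$ are standard Gaussians, independent of each other and of $(u,y)$. Averaging $\mathcal N(z,t\mathrm I_d)$ over $z$ gives $\mathcal L(x)$, and averaging $\mathcal L(y\mid z)$ gives $\mathcal L(y)$. By (F2) and (F3),

$$
\begin{aligned}
W_2^2\big(\mathcal L(x),\mathcal L(y)\big)&\le2t\,\mathbb E\,\mathrm{KL}\big(\mathcal L(y\mid z)\,\|\,\mathcal N(z,t\mathrm I_d)\big)\\
&=\mathbb E\|y-z\|^2+td\log(2\pi t)+2t\,\mathcal H(y\mid z).
\end{aligned}
$$

The densities of $x$, of $z$, and of $z$ given $y$ are bounded, so their entropies are finite. By (F1), $\mathcal H(z)=\mathcal H(x\mid\xi_2)\ge\mathcal H(x)$ and $\mathcal H(z\mid y)\le\mathcal H(z\mid w,y)=-\frac d2\log(2\pi et)$. Therefore

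$$
\mathcal H(y\mid z)=\mathcal H(y)-\mathcal H(z)+\mathcal H(z\mid y)\le\mathcal H(y)-\mathcal H(x)-\tfrac d2\log(2\pi et).
$$

Substituting this and $\mathbb E\|y-z\|^2=\mathbb E\|y-x\|^2-td$ proves the lemma. ∎

### Proof of Corollary 3.3

The $N$ chains together form one single-sample run on $\mathbb R^{dN}$. Its objective is $\sum_nf(x^n)$, its constraint function is $N^{-1/2}\sum_nc(x^n)$, and its multiplier is $\sqrt N\theta_k$. This problem satisfies Assumption 2.2 with the same $m$. It satisfies (1) with target $(\mu^\star)^{\otimes N}$ and multiplier $\sqrt N\theta^\star$, and it has the same $\sigma$, which is finite because $c$ is Lipschitz.

Mark its quantities with a tilde, and keep $r_k^2=\mathbb E\|\theta_k\|^2$. Then

$$
\tilde\Delta_k\ge N\Delta_k,\qquad\tilde A_0\le NA_0,\qquad\tilde M_k\le NG^2\big[(1+r_k)^2+2\big],\qquad\tilde b_k\le\sigma\sqrt N\,r_k.
$$

The first inequality holds because KL and $W_2^2$ to a product measure dominate the sums of their marginal values. Apply (10), divide by $N$, and use $\sigma/\sqrt N\le\eta G^2/2$ to get

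$$
\frac1K\sum_{k=1}^K\Delta_k\le\frac{R_0^2}{\eta K}+\frac{\eta G^2}K\sum_{k=1}^K\frac{(1+r_k)^2+2+r_k}2.
$$

Each summand is at most $3+r_k^2$, since $r^2-3r+3>0$ for all $r$. ∎

## C Proofs from Section 4

### Proof of Theorem 4.1

The vector $z_k=(x_k,\nu_k)$ satisfies $z_{k+1}=(\mathrm I-\eta_kL)z_k+\sqrt{2\eta_k}(\beta_k,0)$, with $L$ given below. It is therefore a centered Gaussian, whose covariance we call $\Sigma_k$. Direct multiplication shows that

$$
L=\begin{pmatrix}2&1&1\\1&1&0\\-1&0&0\end{pmatrix},\qquad
\Sigma=\frac15\begin{pmatrix}4&-3&0\\-3&8&-3\\0&-3&7\end{pmatrix}
\qquad\text{satisfy}\qquad
L\Sigma=\frac15\begin{pmatrix}5&-1&4\\1&5&-3\\-4&3&0\end{pmatrix}.
$$

Thus $L\Sigma+\Sigma L^\top=2\operatorname{diag}(1,1,0)$, and

$$
\Sigma_{k+1}-\Sigma=(\mathrm I-\eta_kL)(\Sigma_k-\Sigma)(\mathrm I-\eta_kL)^\top+\eta_k^2L\Sigma L^\top.
$$

The polynomial $\det(s\mathrm I+L)=s^3+3s^2+2s+1$ has positive coefficients with $3\cdot2>1$. By the Routh–Hurwitz criterion, all eigenvalues of $L$ have positive real part. Hence $T=\int_0^\infty e^{-sL^\top}e^{-sL}ds$ is positive definite and satisfies $L^\top T+TL=\mathrm I$. It follows that there are $\kappa,\eta_*>0$ with

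$$
(\mathrm I-\eta L)^\top T(\mathrm I-\eta L)\preceq(1-\kappa\eta)T\qquad\text{for }0<\eta\le\eta_*.
$$

The operator norms $e_k=\|T^{1/2}(\Sigma_k-\Sigma)T^{1/2}\|$ then obey, for an absolute constant $C$,

$$
e_{k+1}\le(1-\kappa\eta_k)e_k+C\eta_k^2\qquad\text{whenever }\eta_k\le\eta_*.
$$

For a constant step $\eta\le\eta_*$, this gives $\sup_ke_k\le\max(e_0,C\eta_*/\kappa)$ and $\limsup_ke_k\le C\eta/\kappa$. For vanishing steps with divergent sum, it gives $e_k\to0$.

In both cases $\Sigma_k$ is bounded, uniformly in $\eta$ in the first. Since $\nabla f$ and $h$ are linear, this yields Assumption 3.1, condition (3), and the bound on $\mathbb E[\nu_k^2]$.

Finally, the upper left $2\times2$ block $S$ of $\Sigma$ has $\operatorname{tr}(QS)=2$ and $\det(QS)=23/25$. Therefore

$$
\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mu^\star\big)=\tfrac12\big[\operatorname{tr}(QS)-2-\log\det(QS)\big]=\tfrac12\log\tfrac{25}{23}>0.041.
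$$

Both claims follow because this expression is continuous in $S$. ∎

### Proof of Proposition 4.2

Let $d=1$, $J=0$, and $a=10^{-3}$, with $\eta$ and $I$ chosen below. In the variable $z=x/\sqrt\eta$, take $f=a|z|$, $g_i=(|z|-3)/\sqrt I$ for $i=1,\dots,I$, and $z_0\sim\mathcal N(0,1)$. Assumptions 2.1 and 2.2 hold with $m=0$. The law proportional to $e^{-|z|/3}$ is a tilt of $\pi$ by nonnegative multipliers and meets every constraint with equality, so it is $\mu^\star$.

All coordinates of $\lambda_k$ are equal. With $p_k=a+\|\lambda_k\|$, the exact update reads

$$
z_{k+1}=z_k-p_k\operatorname{sign}(z_k)+\sqrt2\beta_k,\qquad p_{k+1}=\max\{a,\ p_k+\eta(\mathbb E|z_k|-3)\}.
$$

If $a\le p_k\le2$, then with $s=a/2$,

$$
\mathbb E\cosh(sz_{k+1})=e^{s^2}\,\mathbb E\cosh\big(s(|z_k|-p_k)\big)\le e^{-s^2}\,\mathbb E\cosh(sz_k)+e^{s^2+2s}.
$$

Hence there is $G\ge3$, depending only on $a$, such that $\mathbb E(|z_k|+3)^2\le G^2$ as long as $p_0,\dots,p_{k-1}\le2$. Choose $\eta=a^2/G^2$ and $I\ge1/\eta$.

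We show by induction that $\Psi_k=p_k+\frac\eta2\mathbb E[z_k^2]\le2$, which is clear for $k=0$.

- If $p_k<1$, then $\Psi_{k+1}\le1+\frac32\eta G^2\le2$.
- If $1\le p_k\le2$, then $p_{k+1}-p_k=\eta(\mathbb E|z_k|-3)$, while $\mathbb E[z_{k+1}^2]-\mathbb E[z_k^2]=-2p_k\mathbb E|z_k|+p_k^2+2\le-2(\mathbb E|z_k|-3)$. So $\Psi_{k+1}\le\Psi_k$.

Assumption 3.1 now holds, because $|\nabla f|^2=a^2/\eta=G^2$, $|\nabla g_i|^2=1/(\eta I)\le1$, and $\mathbb E_{\mu_k}\|g\|^2\le G^2$. Since $\|\lambda_k\|\le2$, we obtain $\limsup_KB_K\le7\eta G^2=7\times10^{-6}$.

On the other hand, the Gaussian noise gives $|\mathbb E\cos(3z_k)|\le e^{-9}$ for $k\ge1$, whereas $\mathbb E_{\mu^\star}\cos(3z)=1/82$. By Pinsker's inequality,

$$
\Delta_k\ge\tfrac12\big(\tfrac1{82}-e^{-9}\big)^2>7\times10^{-5}\qquad\text{for all }k\ge1.
$$

Hence (C1) fails for large $K$. ∎
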